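# Strong convergence of derivatives in time optimal problems without upper semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum time problem, with closed target and state constraint, for a differential inclusion in $\mathbb R^N$ whose right hand side is Borel, compact valued and linearly bounded. Assuming that the target can be reached and that the convexified values have a weak form of strict convexity, we prove that minimum time solutions exist and that every minimizing sequence has a subsequence with strongly convergent derivatives. In place of upper semicontinuity we ask only that, for a dense set of directions $p$, the positive part of the support function at $p$ be upper semicontinuous on almost every hyperplane orthogonal to $p$. This covers the precise representatives of maps of class $W^{1,\gamma}$, $\gamma>N-1$, and of class $BV$ in the plane. For $N\ge3$ both conclusions can fail in $W^{1,N-1}$, and the exact integrability threshold for the gradient is $L^{N-1,1}$. The map may depend on time, if the semicontinuity holds jointly with time and a one-sided Osgood condition is satisfied.

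*Mathematics Subject Classification.* 49J21, 49J45, 34A60.

*Key words and phrases.* Minimum time, discontinuous differential inclusions, strong convergence, Sobolev coefficients.

## 1. Introduction

A theorem of Visintin [15], from 1984, turns weak convergence in $L^1$ into strong convergence when the limit is, at almost every point, an extreme point of a closed convex set containing the sequence. Balder [4] treated this phenomenon by Young measures, and Rzeżuchowski [13] extended it and applied it to differential inclusions. For the inclusion
$$x'(t)\in F(x(t)),$$
Cellina, Ferriero and Marchini [7] obtained minimum time solutions without convexity, by a change of time. Cellina, Monti and Spadoni [8] joined the two ideas. They showed that the derivatives of a minimizing sequence converge strongly if $F$ is linearly bounded, $\operatorname{co}F$ is upper semicontinuous with strictly convex values, and the minimum time solution is unique.

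Upper semicontinuity is used twice in [8]. It makes the limit $x_*$ a solution of the convexified inclusion, and it places $x_n'(t)$ near $\operatorname{co}F(x_*(t))$, as Visintin's argument requires. Recent existence theorems for navigation problems [6, 11] assume locally Lipschitz data. However, in Fermat's principle a bounded speed of Sobolev class may have no upper semicontinuous representative.

In this Note we obtain existence and strong convergence when semicontinuity holds only along almost every hyperplane, for a dense set of normal directions, and only for the normal component of the velocities (Theorem 1). We also weaken strict convexity, admit approximate solutions, and allow a one-sided Osgood dependence on time. The result applies to precisely represented maps with gradient in the Lorentz space $L^{N-1,1}$, or of bounded variation when $N=2$ (Theorem 2). For $N\geq3$, no weaker condition on the distribution function of the gradient suffices (Theorem 3).

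The main step is an inequality for the Young measure of $(x_n')$, obtained by counting crossings of hyperplanes. It forces the measure to be a Dirac mass wherever the limit velocity is a non-zero extreme point of $\operatorname{co}(F\cup\{0\})$, although nothing is known beforehand about its support.

There are precedents for *scalar* unknowns. De Giorgi, Buttazzo and Dal Maso [10] proved lower semicontinuity for autonomous integrands that are only measurable in the unknown. Amar, De Cicco and Fusco [2] used approximate limits of integrands that are $BV$ in the independent variable.

## 2. Main results

Let $S\subset X$ be closed subsets of $\mathbb R^N$, let $x^0\in X\setminus S$, and let $F$ map $[0,\infty)\times\mathbb R^N$ to the non-empty compact subsets of $\mathbb R^N$. A map given only for $x\in X$ is extended by $\{0\}$. We write $B$ for the closed unit ball, $m$ for Lebesgue measure, and $H(p,s)=\{x:\langle p,x\rangle=s\}$. Set
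$$\sigma_p(t,x)=\max_{\xi\in F(t,x)}\langle p,\xi\rangle,\qquad G(t,x)=\operatorname{co}\big(F(t,x)\cup\{0\}\big).$$
The support function of $G(t,x)$ is $h(t,x,p)=\max\{0,\sigma_p(t,x)\}$.

An absolutely continuous arc $x:[0,T]\to X$ with $x(0)=x^0$ and $x(T)\in S$ is *admissible for $F$* if
$$x'(t)\in F(t,x(t))\quad\text{a.e.},\tag{1}$$
and likewise for $\operatorname{co}F$ and for $G$. Let $t_*$ be the infimum of $T$ over the arcs admissible for $\operatorname{co}F$. Let $\mathcal M$ be the set of those with $T=t_*$, and put $I_*=[0,t_*]$.

A sequence of absolutely continuous arcs $x_n:[0,t_n]\to\mathbb R^N$ is *minimizing* if $\limsup t_n\le t_*$ and
$$\|x_n(0)-x^0\|+\operatorname{dist}(x_n(t_n),S)+\max_t\operatorname{dist}(x_n(t),X)+\int_0^{t_n}\operatorname{dist}\big(x_n',\operatorname{co}F(t,x_n)\big)\,dt\to0.\tag{2}$$
Each $x_n$ is continued as a constant after $t_n$.

A point $v$ of a compact convex set $K$ is an *outer point* of $K$ if $rv\notin K$ for all $r>1$. In particular, $v\ne0$.

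**Theorem 1.** *Suppose that some arc is admissible for $\operatorname{co}F$, and that:*

- **(A1)** *each $\sigma_p$ is Borel, and there are $\alpha,\beta\ge0$ with $\|\xi\|\le\alpha\|x\|+\beta$ for all $\xi\in F(t,x)$;*
- **(A2)** *for every $p$ in a dense subset $P$ of the unit sphere and for a.e. $s\in\mathbb R$, the restriction of $h(\cdot,\cdot,p)$ to $[0,\infty)\times H(p,s)$ is upper semicontinuous;*
- **(A3)** *$G(t,x)\subset(1+\omega(t-\tau))\,G(\tau,x)$ for all $x$ and $0\le\tau\le t$, where $\omega$ is continuous, nondecreasing, vanishes exactly at $0$, and $\int_0^1dr/\omega(r)=\infty$.*

*Then the following hold.*

**(i)** *$\mathcal M$ is non-empty, and for $x_*\in\mathcal M$ the velocity $x_*'(t)$ is a.e. an outer point of $\operatorname{co}F(t,x_*(t))$. Every minimizing sequence satisfies $t_n\to t_*$ and has a subsequence converging uniformly on $I_*$ to an element of $\mathcal M$.*

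**(ii)** *Assume also that:*

- **(A4)** *for every Lipschitz arc $y$ in $X$, at almost every $t$ at which $y'(t)$ is an outer point of $\operatorname{co}F(t,y(t))$, it is an extreme point of this set.*

*Then $\mathcal M$ is the set of minimum time solutions of (1), and it is compact in $W^{1,1}(I_*)$. Every minimizing sequence has a subsequence along which, for some $x_*\in\mathcal M$,*
$$x_n\to x_*\ \text{ uniformly on } I_*,\qquad x_n'\to x_*'\ \text{ strongly in }L^1(I_*).$$
*If the minimum time solution is unique, the whole sequence converges.*

**(iii)** *Instead of (A4), assume that $\operatorname{co}F$ is continuous on $[0,\infty)\times H(p,s)$ for a.e. unit vector $p$ and a.e. $s$. Let $x_*\in\mathcal M$. Then all minimizing sequences converging uniformly to $x_*$ converge in $W^{1,1}(I_*)$ if and only if $x_*'(t)$ is a.e. an extreme point of $\operatorname{co}F(t,x_*(t))$.*

For autonomous maps (A3) is automatic, and so is (A2) if $N=1$. Outer points are boundary points, so strict convexity of the values of $\operatorname{co}F$ implies (A4). Hence (ii) contains the theorem of [8].

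The uniqueness invoked in [8] does not follow from the other hypotheses: take $F\equiv B$, $X=\mathbb R^N$, $x^0=0$, $S=\{\pm e_1\}$. Subsequences are therefore unavoidable in general. Note also that (i) gives a minimum time solution of (1) whenever the outer points of $\operatorname{co}F$ belong to $F$, which is the geometric condition of [7].

We do not claim that (A2) is necessary for an individual map. The next two theorems show that it yields the optimal integrability condition for Sobolev maps.

For a locally bounded measurable function $f$, the approximate upper limit is
$$f^\vee(x)=\inf\{\lambda:\ \{f>\lambda\}\text{ has density }0\text{ at }x\}.$$
An autonomous map satisfying (A1) is *precisely represented* if, for each $p$, $\sigma_p=\sigma_p^\vee$ outside a set of zero one-dimensional Hausdorff measure $\mathcal H^1$. This can always be arranged by changing $F$ on a Lebesgue null set. Indeed, $p\mapsto\sigma_p^\vee(x)$ is sublinear, so it is the support function of a compact convex set, and this set equals $\operatorname{co}F(x)$ for a.e. $x$.

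**Theorem 2.** *Let $F$ be autonomous, satisfy (A1), and be precisely represented. Then (A2) holds in each of the following cases.*

**(i)** *$N\ge2$, and each $\sigma_p$ belongs to $W^{1,1}_{\rm loc}$ with $\nabla\sigma_p\in L^{N-1,1}_{\rm loc}$, that is,*
$$\int_0^\infty m\big(\{x\in Q:\|\nabla\sigma_p(x)\|>\lambda\}\big)^{\frac1{N-1}}\,d\lambda<\infty\quad\text{for every cube }Q.\tag{3}$$
*This includes $\sigma_p\in W^{1,\gamma}_{\rm loc}$ with $\gamma>N-1$. In this case the continuity assumption of Theorem 1 (iii) holds too.*

**(ii)** *$N=2$, and each $\sigma_p$ belongs to $BV_{\rm loc}$.*

**Theorem 3.** *Let $N\ge3$, $X=\mathbb R^N$, and let $\mu:(0,\infty)\to(0,\infty)$ be nonincreasing with $\int_1^\infty\mu(\lambda)^{1/(N-1)}d\lambda=\infty$. There are $c_1,c_2\in W^{1,1}_{\rm loc}(\mathbb R^N)$ with $1\le c_i=c_i^\vee\le2$ and*
$$m(\{\|\nabla c_i\|>\lambda\})\le\mu(\lambda)\quad\text{for all }\lambda>0,\tag{4}$$
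*having the following properties.*

**(i)** *For $F=c_1B$, $x^0=0$, $S=\{e_1\}$, there is exactly one minimum time solution, but some minimizing sequence of admissible arcs has no subsequence with strongly convergent derivatives.*

**(ii)** *For $F=cB$, where $c:\mathbb R^N\to[1,2]$ is any Borel function equal to $c_2$ a.e., there are two points between which the minimum time is not attained.*

The choice $\mu(\lambda)=\big((2+\lambda)\log(2+\lambda)\big)^{1-N}$ gives $c_1,c_2\in W^{1,N-1}_{\rm loc}$.

**Example 1** (Fermat's principle). Let $N\ge2$ and let $0\le f\in W^{1,N}(\mathbb R^N)$ tend to $+\infty$ at the origin. For a dense sequence $(a_k)$, set
$$c(x)=1+\min\Big\{1,\sum_k2^{-k}f(x-a_k)\Big\}.$$
Then $c-1\in W^{1,N}(\mathbb R^N)$, and $c=2$ on a dense open set but not almost everywhere. So $c$ has no upper semicontinuous representative. Nevertheless, all of Theorem 1 applies to $F=c^\vee\partial B$.

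**Example 2** (Zermelo's problem with vortex sheets). Let $w\in L^\infty\cap BV_{\rm loc}(\mathbb R^2;\mathbb R^2)$ be divergence free. Put $F(x)=\tilde w(x)+\partial B$ where $w$ has an approximate limit $\tilde w(x)$. On the jump set $J_w$ put $F=\{w^+,w^-\}+\partial B$, where $w^\pm$ are the traces. On the remaining set, which is $\mathcal H^1$-null, put $F=\{0\}$. Theorem 2 (ii) gives (A2).

On $J_w$ the set $\operatorname{co}F$ has two flat sides parallel to $w^+-w^-$. Since $\operatorname{div}w=0$, this vector is tangent to $J_w$ at $\mathcal H^1$-a.e. point. The velocity of a Lipschitz arc is tangent to $J_w$ at almost every time spent in $J_w$, and vanishes at almost every time spent in an $\mathcal H^1$-null set. A vector lying in the relative interior of a flat side, and parallel to that side, is not an outer point. Hence (A4) holds, although strict convexity fails on $J_w$.

**Example 3** (The integral in (A3) must diverge). Let $\omega$ be a bounded concave modulus of continuity with $L:=1+\int_0^2dr/\omega(r)<\infty$. Write $x_1=\langle e_1,x\rangle$ and take
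$$F(t,x)=\big(1+\omega((t-x_1)^+)\big)B,\qquad X=\mathbb R^N,\quad x^0=-e_1,\quad S=\{Le_1\}.$$
This map is continuous and satisfies (A1), (A2), (A4). It also satisfies the inclusion in (A3), because $\omega$ is subadditive.

Along an admissible arc, $\ell=t-x_1$ satisfies $\ell(0)=1$ and $\ell'\ge-\omega(\ell^+)$. So $\ell\ge0$ and $t_*\ge L$. Now move with velocity $\operatorname{sign}(\sin2\pi nt)\,e_1$ on $[0,1]$, and then at full speed in the direction $e_1$. We have $\ell(1)=2$ and $\ell(L)=0$, so all these arcs are optimal. Their derivatives have no strongly convergent subsequence.

The proofs rest on five lemmas.

**Lemma 1.** *Let $K$ be compact and convex, and $K_0=\operatorname{co}(K\cup\{0\})$. Then $K$ and $K_0$ have the same outer points, and an outer point that is extreme in $K$ is extreme in $K_0$.*

*Proof.* The first assertion follows from $K_0=[0,1]\cdot K$. Let $v$ be outer and extreme in $K$, and write $v=\frac12(\lambda_1w_1+\lambda_2w_2)$ with $w_i\in K$, $\lambda_i\in[0,1]$. Then $\lambda=\frac12(\lambda_1+\lambda_2)$ is positive and $v/\lambda\in K$. Hence $\lambda_1=\lambda_2=1$, and so $w_1=w_2=v$. □

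The next lemma adapts the change of time of [7, 8] to maps depending on $t$.

**Lemma 2.** *Assume (A1) and (A3). Let $x:[0,T]\to X$ be admissible for $G$, and suppose that $x'(t)$ is not an outer point of $G(t,x(t))$ on a set of positive measure. Then some arc admissible for $G$ has final time less than $T$.*

*Proof.* There are $a\in(0,\frac12]$ and a set $A$ of positive measure on which $x'(t)\in(1-a)G(t,x(t))$. Extend $\omega$ from $[0,T]$ to $\mathbb R$ by the constants $0$ and $\omega(T)$. By Carathéodory's theorem, the problem
$$\ell'=a\chi_A-(1-a\chi_A)\,\omega(\ell),\qquad\ell(0)=0$$
has a solution on $[0,T]$. Since $\ell'\ge0$ a.e. where $\ell\le0$, we have $\ell\ge0$. Since $m(A)>0$, $\ell$ is not identically zero. Moreover $-\omega(\ell)\le\ell'\le\frac12$. If $\ell>0$ on $[t_1,t_2]$, then
$$\int_{\ell(t_2)}^{\ell(t_1)}\frac{dr}{\omega(r)}\le t_2-t_1 .$$
Thus $\ell$ cannot return to zero, and $\ell(T)>0$.

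The function $\theta(t)=t-\ell(t)$ is increasing and bi-Lipschitz, with $0\le\theta(t)\le t$ and $\theta(T)<T$. Its derivative is $\theta'=(1-a\chi_A)(1+\omega(t-\theta))$. By (A3), the arc $y=x\circ\theta^{-1}$ satisfies, a.e.,
$$y'(\theta(t))=\frac{x'(t)}{\theta'(t)}\in\frac{G(t,x(t))}{1+\omega(t-\theta(t))}\subset G\big(\theta(t),y(\theta(t))\big).\qquad\square$$

We shall use two classical facts. The first is the theorem on Young measures (see [5, 12]). If $I$ is a compact interval, a bounded sequence in $L^1(I;\mathbb R^N)$ has a subsequence $(v_n)$ that *generates* a measurable family $(\nu_t)$ of probability measures. This means that $\psi(v_n)\to\int\psi\,d\nu_t$ weakly-$*$ in $L^\infty(I)$ for every bounded continuous $\psi$. On a set where $\nu_t=\delta_{v(t)}$, one has $v_n\to v$ in measure.

The second is Banach's indicatrix formula. For $u:I\to\mathbb R$ absolutely continuous and $E\subset I$ measurable,
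$$\int_E|u'|\,dt=\int_{\mathbb R}\#\big(E\cap u^{-1}(s)\big)\,ds\ \ge\ m(u(E)).\tag{5}$$

For $\lambda\ge0$ define
$$\varphi_\lambda(z)=\lambda-\min\{\lambda,|z-\lambda|\}.$$
Then $0\le\varphi_\lambda\le\lambda$, and $\varphi_\lambda(z)=z$ for $z\in[0,\lambda]$.

**Lemma 3.** *Assume (A1) and (A2). Let $x_n,x$ be absolutely continuous on $I=[0,T]$, with $x_n\to x$ uniformly. Suppose that $(x_n')$ is equi-integrable and generates $(\nu_t)$, and that $g_n(t):=\operatorname{dist}(x_n'(t),G(t,x_n(t)))$ tends to zero in $L^1(I)$. Then, for a.e. $t$,*
$$\langle q,x'(t)\rangle\le\int\varphi_{h(t,x(t),q)}(\langle q,\xi\rangle)\,d\nu_t(\xi)\qquad\text{for all }q\in\mathbb R^N.\tag{6}$$

*Proof.* We may take $P$ countable. Choose $\delta_n\to0$ with $m(\{g_n>\delta_n\})\to0$. Let $D_n$ be the set where $x_n$ is not differentiable or $g_n>\delta_n$. By equi-integrability, after passing to a subsequence, $\sum_n\int_{D_n}\|x_n'\|\,dt<\infty$.

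Fix $p\in P$, and put $u_n=\langle p,x_n\rangle$, $u=\langle p,x\rangle$ and $C_n=D_n\cup\{u_n'=0\}$. By (5), $\sum_nm(u_n(C_n))<\infty$. Call a level $s$ *good* if the semicontinuity in (A2) holds at $s$ and $s\notin u_n(C_n)$ for all large $n$. By the Borel–Cantelli lemma, almost every level is good.

Fix $\lambda>0$ and an open interval $J\subset I$, and set
$$E=\{t\in J:\ u'(t)>0,\ h(t,x(t),p)<\lambda\},\qquad E_n=\{t\in J:\ 0<u_n'(t)\le\lambda\}.$$
We claim that, for every good level $s$,
$$\#\big(E\cap u^{-1}(s)\big)\le\liminf_n\#\big(E_n\cap u_n^{-1}(s)\big).\tag{7}$$

Let $t\in E$ with $u(t)=s$. There are $\lambda'<\lambda$ and a neighbourhood $V$ of $(t,x(t))$, relative to $[0,\infty)\times H(p,s)$, on which $h(\cdot,\cdot,p)<\lambda'$. For every small $r>0$ we have $u(t-r)<s<u(t+r)$, and the same inequalities hold for $u_n$ when $n$ is large. Let $\tau_n\in(t-r,t+r)$ be the first time after $t-r$ at which $u_n=s$.

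For large $n$ we have $\tau_n\notin C_n$, and therefore $u_n'(\tau_n)>0$. Also $x_n(\tau_n)\in H(p,s)$, so $(\tau_n,x_n(\tau_n))\in V$ if $r$ is small and $n$ is large. Consequently
$$0<u_n'(\tau_n)\le h(\tau_n,x_n(\tau_n),p)+\delta_n\le\lambda'+\delta_n\le\lambda .$$
So every neighbourhood of $t$ meets $E_n\cap u_n^{-1}(s)$ for all large $n$. Applying this to disjoint neighbourhoods of finitely many points of $E\cap u^{-1}(s)$ proves (7).

By (5), (7) and Fatou's lemma,
$$\int_Eu'\,dt\le\liminf_n\int_{E_n}u_n'\,dt\le\lim_n\int_J\varphi_\lambda(u_n')\,dt=\int_J\int\varphi_\lambda(\langle p,\xi\rangle)\,d\nu_t(\xi)\,dt .$$
The interval $J$ is arbitrary and $\varphi_\lambda\ge0$. Hence, outside a single null set of times,
$$\langle p,x'(t)\rangle\le\int\varphi_\lambda(\langle p,\xi\rangle)\,d\nu_t(\xi)$$
for all $p\in P$ and all rational $\lambda>h(t,x(t),p)$. Letting $\lambda\downarrow h(t,x(t),p)$ gives (6) for $q\in P$. Both sides of (6) are positively homogeneous in $q$ and, by dominated convergence, continuous in $q$. So (6) holds for all $q$. □

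**Lemma 4.** *Let $K\ni0$ be compact and convex, with support function $k$. Let $v\in\mathbb R^N$, and let $\nu$ be a probability measure on $\mathbb R^N$ such that*
$$\langle q,v\rangle\le\int\varphi_{k(q)}(\langle q,\xi\rangle)\,d\nu(\xi)\qquad\text{for all }q.$$
*Then $v\in K$. If $v$ is a non-zero extreme point of $K$, then $\nu=\delta_v$.*

*Proof.* Put $d(q)=k(q)-\langle q,v\rangle$. The hypothesis reads
$$\int\min\{k(q),|\langle q,\xi\rangle-k(q)|\}\,d\nu\le d(q).$$
So $d\ge0$, which means that $v\in K$. Since $|\langle q,\xi-v\rangle|\le|\langle q,\xi\rangle-k(q)|+d(q)$, we also get
$$\int\min\{k(q),|\langle q,\xi-v\rangle|\}\,d\nu\le2d(q).\tag{8}$$

Let $v\neq0$ be extreme, put $a=\|v\|/4$, and let $0<\varepsilon\le a$. By extremality, $(v,\varepsilon)$ does not belong to the compact convex set $\operatorname{co}\{(w,\|w-v\|):w\in K\}$. Strict separation gives $(q,b)$ such that
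$$\langle q,w-v\rangle+b\|w-v\|<b\varepsilon\qquad\text{for all }w\in K.$$
Taking $w=v$ shows that $b>0$, and we normalize $b=1$. It follows that $d(q+\eta)\le\varepsilon$ whenever $\|\eta\|\le1$. Taking $w=0$ gives $\langle q,v\rangle>3a$, so that $k(q+\eta)\ge\langle q+\eta,v\rangle\ge a$ whenever $\|\eta\|\le\frac12$.

Apply (8) to $q$ and to $q+\eta$. Since $z\mapsto\min\{a,|z|\}$ is subadditive,
$$\int\min\{a,|\langle\eta,\xi-v\rangle|\}\,d\nu\le4\varepsilon\qquad\text{for }\|\eta\|\le\tfrac12 .$$
The left side does not depend on $\varepsilon$, so it vanishes. Taking $\eta=e_i/2$, $i=1,\dots,N$, gives $\nu=\delta_v$. □

The last lemma is used only for Theorem 3. It is a cylindrical version of the radial examples showing that $L^{n,1}$ is optimal for the Sobolev embedding into $L^\infty(\mathbb R^n)$; see [9].

**Lemma 5.** *Let $N$ and $\mu$ be as in Theorem 3, let $\Gamma$ be a closed segment, and let $0<\varepsilon<1$. There is a Lipschitz function $\psi:\mathbb R^N\to[0,1]$, equal to $1$ near $\Gamma$ and to $0$ where $\operatorname{dist}(\cdot,\Gamma)\ge\varepsilon$, such that $\|\psi\|_{W^{1,1}}\le\varepsilon$ and $m(\{\|\nabla\psi\|>\lambda\})\le\varepsilon\mu(\lambda)$ for all $\lambda>0$.*

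*Proof.* Let $d=\operatorname{dist}(\cdot,\Gamma)$, so that $m(\{d\le r\})\le Cr^{N-1}$ for $r\le1$. For $0<\delta\le\varepsilon$, the function $\rho=\delta\min\{1,\mu^{1/(N-1)}\}$ is nonincreasing and not integrable. Choose $\Lambda$ with $\int_0^\Lambda\rho=2$, and set
$$\psi(x)=\min\Big\{1,\int_0^\Lambda(\rho(\tau)-d(x))^+\,d\tau\Big\}.$$
This function is $\Lambda$-Lipschitz, equals $1$ near $\Gamma$, and vanishes where $d\ge\delta$. On the open set $\{d>\rho(\lambda)\}$ only the values $\tau<\lambda$ contribute, so $\|\nabla\psi\|\le\lambda$ a.e. there. Hence
$$m(\{\|\nabla\psi\|>\lambda\})\le C\rho(\lambda)^{N-1}\le C\delta^{N-1}\mu(\lambda),\qquad\int\|\nabla\psi\|\le C\int_0^\Lambda\rho^{N-1}\le2C\delta^{N-2}.$$
Also $\int\psi\le C\delta^{N-1}$. Since $N\ge3$, it suffices to take $\delta$ small. □

*Proof of Theorem 1.* **(a)** Let $t_G\le t_*$ be the infimum of the final times of the arcs admissible for $G$. Consider any sequence with $\limsup t_n\le t_G$ that satisfies (2) with $G$ in place of $\operatorname{co}F$. Such sequences exist by the definition of $t_G$.

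Continue the arcs as constants to $I=[0,t_G+1]$. Since $0\in G$, the functions $g_n=\operatorname{dist}(x_n',G(t,x_n))$ tend to zero in $L^1(I)$, and
$$\|x_n'\|\le\alpha\|x_n\|+\beta+g_n .$$
By Gronwall's lemma $(x_n)$ is uniformly bounded, and therefore $(x_n')$ is equi-integrable. Along a subsequence, $t_n\to\bar t\le t_G$, the arcs converge uniformly to an absolutely continuous $x$, and $(x_n')$ generates a family $(\nu_t)$.

By Lemmas 3 and 4, $x'(t)\in G(t,x(t))$ a.e. Moreover $x(0)=x^0$, $x(I)\subset X$ and $x(\bar t)\in S$. Hence $\bar t=t_G$. By Lemma 2, $x'(t)$ is an outer point of $G(t,x(t))$ a.e. on $[0,t_G]$. By Lemma 1 it belongs to $\operatorname{co}F(t,x(t))$. So $t_G=t_*$, and the restriction of $x$ to $I_*$ lies in $\mathcal M$.

Every element of $\mathcal M$ is now optimal for $G$, so its velocities are a.e. outer points by Lemmas 2 and 1. Since $\operatorname{co}F\subset G$, the argument above applies to every subsequence of a minimizing sequence. This proves (i).

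**(b)** Let a minimizing sequence converge uniformly on $I_*$ to $x_*\in\mathcal M$, and suppose that $x_*'(t)$ is a.e. extreme in $\operatorname{co}F(t,x_*(t))$. By (i) and Lemma 1, it is a.e. a non-zero extreme point of $G(t,x_*(t))$.

From any subsequence extract a further one as in (a). Lemmas 3 and 4 give $\nu_t=\delta_{x_*'(t)}$ a.e. on $I_*$. So $x_n'\to x_*'$ in measure and, by equi-integrability, in $L^1(I_*)$. The first subsequence was arbitrary, so the whole sequence converges in $W^{1,1}(I_*)$. This proves the "if" part of (iii).

Now assume (A4). The elements of $\mathcal M$ are Lipschitz, so by (i) their velocities are a.e. extreme points of $\operatorname{co}F$, and hence belong to $F$. The original and the convexified problems thus have the same minimum time and the same solutions. The convergence assertions in (ii) follow from (i) and the preceding paragraph. Every sequence in $\mathcal M$ is minimizing, so $\mathcal M$ is compact in $W^{1,1}(I_*)$.

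**(c)** It remains to prove the "only if" part of (iii). Put $K(t)=\operatorname{co}F(t,x_*(t))$, and suppose that $x_*'(t)$ is not extreme in $K(t)$ on a set of positive measure. The measurable compact valued map
$$t\mapsto(K(t)-x_*'(t))\cap(x_*'(t)-K(t))$$
then has a measurable selection $w$ that is not a.e. zero. Thus $x_*'\pm w\in K$ a.e.

Since $x_*'\ne0$ a.e., Fubini's theorem shows that for a.e. unit vector $p$ the function $u=\langle p,x_*\rangle$ has $u'\ne0$ a.e. Fix such a $p$ for which the continuity assumption also holds. By (5), preimages under $u$ of null sets are null. So, for a.e. $t$, the map $\operatorname{co}F$ is continuous on $[0,\infty)\times H(p,u(t))$.

Multiplying $w$ by a measurable function with values in $(0,1]$, we may assume that $a:=\langle p,w\rangle/u'$ satisfies $|a|\le1$. Let $r_n(t)=\frac12\operatorname{sign}(\sin nt)$, and define on $I_*$
$$\theta_n(t)=\int_0^t(1-r_na)\,d\tau,\qquad y_n(t)=x_*(t)+\int_0^tr_n\,(w-ax_*')\,d\tau .$$
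Then $\frac12\le\theta_n'\le\frac32$ and $\langle p,y_n\rangle=u$. Moreover $\theta_n(t)\to t$ and $y_n\to x_*$ uniformly. The arc $x_n=y_n\circ\theta_n^{-1}$, with final time $t_n=\theta_n(t_*)$, satisfies
$$x_n'(\theta_n(t))=x_*'(t)+\frac{r_n(t)}{\theta_n'(t)}\,w(t)\in K(t)\quad\text{a.e.},\tag{9}$$
because $\frac13\le|r_n/\theta_n'|\le1$ a.e.

The integral in (2) is therefore at most
$$\tfrac32\int_0^{t_*}d_H\big(K(t),\operatorname{co}F(\theta_n(t),y_n(t))\big)\,dt,$$
where $d_H$ is the Hausdorff distance. Since $y_n(t)\in H(p,u(t))$, this tends to zero by dominated convergence. So $(x_n)$ is minimizing and converges uniformly to $x_*$.

Extend $x_*'$ by zero after $t_*$. Approximation by continuous functions shows that $x_*'\circ\theta_n\to x_*'$ in $L^1(I_*)$. Suppose that $x_n'\to x_*'$ in $L^1(I_*)$. The $x_n'$ are uniformly bounded and $t_n\to t_*$, so a change of variables gives $x_n'\circ\theta_n\to x_*'$ in $L^1(I_*)$. But (9) gives $\|x_n'\circ\theta_n-x_*'\|\ge\|w\|/3$ a.e., a contradiction. □

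*Proof of Theorem 2.* An $\mathcal H^1$-null set is missed by almost every hyperplane with a given normal. We may therefore work with the functions $\sigma_q^\vee$.

**(a)** In case (i), let $f=\sigma_q$, fix a unit vector $p$, and use orthogonal coordinates $x=(s,y)$ with $s=\langle p,x\rangle$. For a.e. $s$, the slice $f(s,\cdot)$ belongs to $W^{1,1}_{\rm loc}(\mathbb R^{N-1})$ and has gradient $\nabla_yf(s,\cdot)$. Given a cube $J\times Q'$, let $\mu_s(\lambda)$ be the measure of $\{y\in Q':\|\nabla f(s,y)\|>\lambda\}$. By Hölder's inequality and (3),
$$\int_J\int_0^\infty\mu_s(\lambda)^{\frac1{N-1}}\,d\lambda\,ds\le C\int_0^\infty\Big(\int_J\mu_s(\lambda)\,ds\Big)^{\frac1{N-1}}d\lambda<\infty .$$
Stein's theorem [14] states that a function on $\mathbb R^n$ with weak gradient in $L^{n,1}_{\rm loc}$ has a continuous representative; for $n=1$ this is elementary. So, for a.e. $s$, the slice agrees a.e. with a continuous function $f_s$.

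For a closed ball $D\subset\mathbb R^{N-1}$, the map $s\mapsto f_s\in C(D)$ is locally essentially bounded. It is measurable, because $C(D)$ is separable and each $f_s(y)$ is a limit of averages of $f(s,\cdot)$. By Lebesgue's differentiation theorem for Bochner integrals, for a.e. $s$,
$$\frac1r\int_{s-r}^{s+r}\|f_\tau-f_s\|_{C(D)}\,d\tau\to0\qquad\text{as }r\to0.$$
For such $s$, $f$ has approximate limit $f_s(y)$ at $(s,y)$ for *every* $y$ interior to $D$. Exhausting $\mathbb R^{N-1}$ by balls, we see that $f^\vee$ is continuous on almost every $H(p,s)$.

Apply this to a countable dense set of vectors $q$. The functions $q\mapsto\sigma_q(x)$ are Lipschitz, locally uniformly in $x$, so $\operatorname{co}F$ is continuous on almost every $H(p,s)$. In particular (A2) holds.

**(b)** In case (ii) we use the following facts about $f\in BV_{\rm loc}(\mathbb R^2)$ [3, Theorems 3.78 and 3.108]. Outside an $\mathcal H^1$-null set, every point is either a point where $f$ has an approximate limit or a jump point. On almost every line of a given direction, the slice of $f$ has one-sided essential limits everywhere. Both equal the approximate limit at points of the first kind, and they are the two traces at jump points.

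On such a line, $f^\vee$ is everywhere the larger of the two one-sided limits, and so it is upper semicontinuous. Taking $f=\sigma_p$ and the lines $H(p,s)$ gives (A2). □

*Proof of Theorem 3.* Both speeds are built from thin fast channels, a device familiar from the homogenization of metrics [1]. Given segments $\Gamma_j$ and numbers $0<\varepsilon_j\le2^{-j}$, $j\geq1$, take $\psi_j$ from Lemma 5 and set
$$c_0=1+\sup_j\psi_j.\tag{10}$$
The gradients of the finite maxima are dominated by the integrable function $\sup_j\|\nabla\psi_j\|$. Hence $c_0-1\in W^{1,1}(\mathbb R^N)$ and $\|\nabla c_0\|\le\sup_j\|\nabla\psi_j\|$ a.e., which gives (4) for $c_0$.

**(a)** For $n\ge1$ let $\delta_n=2^{-n}$, and let $Z_n$ be the polygonal line
$$t\mapsto te_1+\sqrt3\operatorname{dist}(t,\delta_n\mathbb Z)\,e_2+\delta_ne_3,\qquad0\le t\le1.$$
It has length $2$, and its sides have the directions $\frac12(e_1\pm\sqrt3e_2)$. Shrink each side about its midpoint by the factor $1-\delta_n$. We call the resulting disjoint closed segments the segments of *generation* $n$.

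Enumerate the segments of all generations as $(\Gamma_j)$. Let $d_j$ be the distance from $\Gamma_j$, and $\pi_j$ the nearest point projection onto $\Gamma_j$. Choose decreasing numbers $0<\eta_n\le\delta_n^2/10$ so small that the sets $U_j=\{d_j\le\eta_n\}$, where $n$ is the generation of $\Gamma_j$, are pairwise disjoint. Then choose the $\varepsilon_j$ so small that, in each generation $n$:

- for each $j$ there is a Lipschitz function $\zeta_j:[0,\infty)\to[0,1]$, equal to $1$ on $[0,2\varepsilon_j]$ and to $0$ on $[\eta_n,\infty)$, with $r|\zeta_j'(r)|\le\eta_n$ (interpolate linearly in $\log r$);
- the sets $\{d_j\le\varepsilon_j\}$ have total measure at most $\delta_n^{N+1}$.

Let $c_1$ be the function (10). It is continuous off the segment $[0,e_1]$. At the points of that segment, $c_1=1$ and $\{c_1>1\}$ has density zero. So $c_1=c_1^\vee$.

We show that $x_*(t)=te_1$, $0\le t\le1$, is the only minimum time solution. An admissible arc meeting no $U_j$ has speed at most $1$, so it either is $x_*$ or has final time greater than $1$. Let $x:[0,T]\to\mathbb R^N$ be an admissible arc meeting some $U_j$. Let $n$ be the least generation for which this happens, and let $z$ be a point of the arc in a set $U_j$ of that generation.

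For a unit vector $p\perp e_2$, define
$$\Phi(y)=\langle p,y\rangle-\sum_j\zeta_j(d_j(y))\,\langle p,y-\pi_j(y)\rangle,$$
the sum running over the generations $\ge n$. Then $|\Phi(y)-\langle p,y\rangle|\le\eta_n$. Each function $\langle p,\pi_j\rangle$ is $\frac12$-Lipschitz, and a.e. in a set $U_j$ occurring in the sum,
$$\nabla\Phi=(1-\zeta_j)p+\zeta_j\nabla\langle p,\pi_j\rangle-\zeta_j'\,\langle p,y-\pi_j\rangle\nabla d_j .$$
So $\Phi$, being the limit of its finite truncations, is $(1+\eta_n)$-Lipschitz. Near any point of the arc at which $c_1>1$, it coincides with some $\langle p,\pi_j\rangle$. Since $c_1\le2$, it follows that
$$\frac d{dt}\Phi(x(t))\le1+\eta_n\quad\text{a.e.}$$

Let $\Pi$ be the orthogonal projection onto $e_2^\perp$. Apply the last inequality to the part of the arc from $0$ to $z$ and to the part from $z$ to $e_1$, with the best $p$ for each. Since $\langle e_3,z\rangle\ge\delta_n-\eta_n$,
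$$(1+\eta_n)T+4\eta_n\ge\|\Pi z\|+\|e_1-\Pi z\|\ge\sqrt{1+4(\delta_n-\eta_n)^2}\ge1+\delta_n^2 .$$
As $5\eta_n<\delta_n^2$, we obtain $T>1$.

Finally, let $x_n$ go straight from $0$ to $\delta_ne_3$, follow $Z_n$, and go straight to $e_1$, with speed $2$ on the segments $\Gamma_j$ and speed $1$ elsewhere. This arc is admissible and has final time $1+3\delta_n$. The sequence converges uniformly to $x_*$, but $\|x_n'\|\to2$ in measure while $\|x_*'\|=1$. This proves (i).

**(b)** Let $(\Gamma_j)$ now enumerate all segments with rational endpoints, and put $c_2=c_0^\vee$. Let $c$ be as in (ii). Then $c=2$ a.e. in a neighbourhood of each $\Gamma_j$. Given $a\ne b$, Fubini's theorem provides segments with endpoints arbitrarily close to $a$ and $b$ along which $c=2$ $\mathcal H^1$-a.e.

Since $1\le c\le2$, the infimum of the times from $a$ to $b$ is $\|b-a\|/2$. It is attained only if $c=2$ $\mathcal H^1$-a.e. on $[a,b]$. This cannot hold for all pairs $a,b$, because $c-1$ is integrable. □

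Lemmas 3 and 4 make no use of optimality, and they contain a closure theorem. If $F$ satisfies (A1) and (A2) and has convex values containing the origin, then uniform limits of solutions of (1) are solutions. The condition on the origin cannot be dropped from this statement. For $N=1$, take $F(0)=\{1\}$ and $F(x)=\{0\}$ otherwise; the constant solutions $1/n$ converge to a function that is not a solution. In the minimum time problem, Lemma 2 is what makes that condition unnecessary.
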